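# No Waste, Bounded Sensitivity: An Exponential Separation for Feasibility Layers under Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A learned inventory policy can be made feasible by projecting its target action onto the resource constraints. Helm et al. (2026) show that this layer does not amplify changes in the target. We ask how well a layer can control its response to the resource levels if it must be *non-wasteful*: an item may fall short of its target only when a resource it needs is exhausted.

**Methodology/results:** We give a binary bill of materials with $n=3k+1$ items and at most $n^3$ resources. On it, every non-wasteful layer that optimizes a convex preference independent of the resource levels is discontinuous or has a derivative of magnitude $2^k$. This includes the quadratic projection under all weights. We then remove the exponential growth for every consumption matrix whose entries are zero or at least one. Our layer raises the target by at most $\varepsilon$ times its distance from feasibility and projects it exactly. It is non-wasteful and $(1+\varepsilon)$-Lipschitz in the target. Its Lipschitz constant in the resource levels is polynomial in the dimensions, the largest weight-scaled coefficient, and $1/\varepsilon$. At this accuracy, a constant of order at least $1/\varepsilon$ is necessary in the worst case.

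**Managerial implications:** Exponential reactions to small supply changes come from ranking allocations by a fixed convex objective, and full use of resources does not require them. The bounds concern the worst case in a single period, and the polynomial has high degree.

## 1. Introduction

Policies trained through a differentiable simulator need a module that turns a proposed action into a feasible one. Helm et al. (2026) use a quadratic program (QP) that projects a target $z$ onto $\{x\ge0:Ax\le b\}$ and then round the result. Gradients pass through the QP along two channels, the target $z$ and the resource levels $b$. They prove that the target channel is nonexpansive. For the resource channel, they derive the Jacobian but do not bound its size.

That size has an operational meaning. It measures how far the production plan moves when one more unit of a component arrives. It is easily kept small if resources may be left idle, since all targets can be lowered by a common amount until they fit. However, this also cuts items whose own inputs are plentiful. The projection never does so, and we ask what this property costs in sensitivity.

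Our first result is that a better objective cannot keep the cost low. On one explicit instance, exponential sensitivity affects every non-wasteful layer that selects the best feasible action under a convex preference. The preference may be nonsmooth or lexicographic, and it may be tailored to the instance and the target. It only has to be independent of $b$.

Our second result is that a small dependence on $b$ changes the answer from exponential to polynomial. We keep the QP and correct its target slightly. The difficulty is that the action must be exactly non-wasteful. Such actions form a nonconvex set, so averaging generally leaves it, and a final projection can bring the large derivatives back. We instead settle one constraint at a time, using steps that are almost nonexpansive.

Our contributions are the following.

- **A lower bound for all fixed convex preferences.** With $3k+1$ items and at most three items per resource, every continuous non-wasteful layer of this kind has a derivative of magnitude $2^k$ on an open set of resource levels, for every positive target (Theorem 1).
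- **A layer with polynomial sensitivity.** For matrices with entries zero or at least one, an $\varepsilon$-correction of the target yields exact feasibility, no waste, a $(1+\varepsilon)$-Lipschitz target channel, and a resource channel that is polynomial in the dimensions, the weight-scaled coefficients, and $1/\varepsilon$ (Theorem 2). The dependence on $1/\varepsilon$ must be at least linear (Proposition 1).
- **Integer versions.** The exponential response persists in the rounded policy of Helm et al. (2026). Our layer can be rounded so that it stays stable and reaches every feasible integer action (Corollaries 1 and 2).

## 2. Literature

We draw on work about feasibility layers (Section 2.1), sensitivity analysis (Section 2.2), and stable selection (Section 2.3). Section 2.4 states what these leave open.

### 2.1. Differentiable Feasibility Layers

Amos and Kolter (2017) differentiate through QPs. Helm et al. (2026) use this technique for inventory control and add an integer mapping. They show that the mapping is complete and that sufficiently ambitious targets lead to an action blocked in at least one coordinate. Radial layers are an alternative. For example, Schneider and Kuhn (2026) map into the interior of the feasible set, so their actions leave some slack by design.

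### 2.2. Sensitivity to the Right-Hand Side

Solutions of linear systems and linear programs are Lipschitz in the right-hand side, with constants that depend on the conditioning of submatrices (Hoffman 1952, Mangasarian and Shiau 1987). Cánovas et al. (2025) study the exact Lipschitz modulus for convex QPs, including projections. Binary matrices can have superexponentially large inverses (Alon and Vũ 1997), so poor behavior of the QP itself is to be expected. The closest precedent for our lower bound is Afek et al. (1999), who show that max-min fair rates can be exponentially sensitive. That result concerns one allocation rule.

### 2.3. Stable Selection and Regularization

The Steiner point selects from convex bodies in a Lipschitz way (see Przesławski and Yost 1989), but it relies on averaging. Kumabe and Yoshida (2023) and Liu et al. (2024) design randomized approximation algorithms that are stable under changes in objective weights.

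Our construction borrows several ideas. Turning an approximate optimum into an exact optimum of a tilted problem goes back to Brøndsted and Rockafellar (1965). We use primal-dual proximal steps (Minty 1962, Rockafellar 1976), recentered at shrinking scales as in Allen-Zhu (2018). Settling one constraint per round follows Tardos (1986). Treating nearly active constraints by least squares resembles the method of Vavasis and Ye (1996).

### 2.4. Research Gap

These results bound the sensitivity of a given optimizer or obtain stability from approximate solutions. We know of no lower bound that covers all convex preferences on a single instance. We also know of no exactly non-wasteful rule for general binary matrices with a polynomial Lipschitz constant. We supply both.

## 3. Preliminaries

### 3.1. Problem Setting

There are $n$ items and $m\ge1$ resources, with consumption matrix $A\in\mathbb R^{m\times n}$. At resource levels $b\ge0$, the continuous feasible set is
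$$\mathcal A(b):=\{x\in\mathbb R^n_{\ge0}:Ax\le b\}.$$
Static capacities are rows whose right-hand side does not vary.

Fix weights $w_i>0$ that sum to one, and let $W=\operatorname{diag}(w)$ and $\|x\|_W^2=\sum_iw_ix_i^2$. The projection and its residual are
$$P(z,b):=\arg\min_{x\in\mathcal A(b)}\|x-z\|_W,\qquad R(z,b):=\|z-P(z,b)\|_W.$$
Unmarked norms are Euclidean, and $[\cdot]_+$ is the componentwise positive part.

**Assumption.** Every entry of $A$ is zero or at least one. This holds for integer bills of materials, and any nonnegative matrix can be put in this form by scaling rows. We write
$$N:=m+n,\qquad \Delta:=\max\Big\{1,\ \max_{j,i}A_{ji}/\sqrt{w_i}\Big\}.$$
For binary $A$ and uniform weights, $\Delta\le\sqrt n$.

### 3.2. Feasibility Layers

A *layer* is a map that assigns an action $F(z,b)\in\mathcal A(b)$ to all $z,b\ge0$.

**Definition 1 (Non-wastefulness).** A layer is *non-wasteful* if $F_i(z,b)<z_i$ implies that some row $j$ has $A_{ji}>0$ and $[AF(z,b)]_j=b_j$.

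**Definition 2 (Fixed preference).** A layer has a *fixed preference* if, for each $z$, there is an asymmetric relation $\succ$ on $\mathbb R^n_{\ge0}$ such that

1. the set $\{x':x'\succ x\}$ is convex for every $x$, and
2. $F(z,b)\succ x$ for every $b$ and every $x\in\mathcal A(b)\setminus\{F(z,b)\}$.

Definition 2 covers the unique minimizer of any quasiconvex function of $x$ that does not involve $b$, such as weighted norm and Bregman projections. It also covers unique lexicographic minimizers of a list of convex functions. Priority rules are of this type, and so is the continuous version of the min-max relative shortfall rule that Helm et al. (2026) use as a baseline.

## 4. Sensitivity of Non-Wasteful Layers

We first give the lower bound (Section 4.1), then construct the new layer (Section 4.2) and state its guarantees (Section 4.3). The proofs are in the Appendix.

### 4.1. Fixed-Preference Layers

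Let $n=3k+1$ with $k\ge1$. Let the rows of $A_n$ be all binary vectors with one, two, or three ones, so that $m\le n^3$.

Near a given action, a convex preference behaves like a price vector. One might hope to choose prices that never make an ill-conditioned basis optimal. The next lemma rules this out.

**Lemma 1 (Ill-conditioned bases cover all prices).** *For every $c\in\mathbb R^n_{\ge0}$, some $n$ rows of $A_n$ form an invertible matrix $B$ such that $c=B^\top\nu$ for some $\nu\ge0$ and $B^{-1}$ has an entry of magnitude $2^k$.*

**Theorem 1 (Exponential sensitivity).** *Let $F$ be a non-wasteful fixed-preference layer for $A_n$, and let all coordinates of $z$ be positive. If $F(z,\cdot)$ is continuous, then there is a nonempty open set of resource levels on which it is affine and*
$$\left|\frac{\partial F_i}{\partial b_j}\right|=2^k\quad\text{for some }i,j.$$

Non-wastefulness cannot be dropped. Consider the layer $[z-\tau\mathbf 1]_+$, where $\tau\ge0$ is the least value that gives feasibility. It has a fixed preference, since it minimizes the largest shortfall and then total production. By Lemma 4(a) in the Appendix, it is $1$-Lipschitz in $b$ in the maximum norm. We show next that the fixed preference cannot be dropped either.

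### 4.2. Target-Corrected Layer Architecture

Substitute $W^{1/2}x$ for $x$, and likewise for $z$. This makes the norm Euclidean and places the nonzero entries of $A$ in $[1,\Delta]$. For $\varepsilon\in(0,1]$, define
$$G:=\frac1{N\Delta}\begin{bmatrix}A\\-I\end{bmatrix},\quad h:=\frac1{N\Delta}\begin{bmatrix}b\\0\end{bmatrix},\quad \Gamma:=N^3\Delta^2,\quad \gamma:=\frac{\varepsilon}{20N},\quad K:=\frac{5N\Gamma}{\gamma}=\frac{100N^5\Delta^2}{\varepsilon}.$$
Then $\|G\|\le1$ and $\mathcal A(b)=\{y:Gy\le h\}$.

The layer maintains a point $y\in\mathbb R^n$, prices $\lambda\in[0,1]^N$, and a tolerance $s\ge0$. Write $r:=Gy-h$. We call $(y,\lambda,s)$ a *certificate* if, for all $j$,
$$r_j>s\ \Rightarrow\ \lambda_j=1,\qquad r_j<-s\ \Rightarrow\ \lambda_j=0.\tag{1}$$
Row $j$ is *undecided* if $s>0$ and $|r_j|\le K^9s$. If no row is undecided, then (1) also holds with $s$ replaced by zero.

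The basic operation is the system
$$y=p-\alpha G^\top\mu,\qquad \mu=\operatorname{proj}_{\mathcal D}\big((Gy+q)/\beta\big),\tag{2}$$
where $\alpha,\beta>0$ and $\mathcal D$ is an orthant or a box. It has a unique solution, because it is the optimality condition of the strongly concave QP
$$\max_{\mu\in\mathcal D}\ \langle Gp+q,\mu\rangle-\tfrac\alpha2\|G^\top\mu\|^2-\tfrac\beta2\|\mu\|^2.$$

**Initialization.** Let $R=R(z,b)$ and $z^\circ:=z+\gamma R\mathbf 1$. Let $(y_0,\mu)$ solve (2) with $\mathcal D=\mathbb R^N_{\ge0}$, $\alpha=1$, $\beta=K^{-18}$, $p=z^\circ$, and $q=-h$. Set
$$\lambda_0:=\frac{\mu}{4\Gamma R},\qquad s_0:=4\Gamma K^{-18}R,$$
with $\lambda_0:=0$ if $R=0$. Then run rounds $l=N,N-1,\dots,1$, each consisting of the following two steps.

**Alignment step.** Let $U$ be the set of undecided rows. If $|U|\ne l$, put $(\hat y,\hat s):=(y,s)$. Otherwise, let $G_U$ consist of these rows. Let $\Pi$ be the orthogonal projector onto the span of its left singular vectors with singular value above $K^{-5}$. With $\dagger$ denoting the pseudoinverse, define
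$$d:=G_U^\dagger\Pi r_U,\qquad u:=(I-\Pi)r_U,\qquad \rho:=\sqrt{\|d\|^2+K^8\|u\|^2},$$
$$\theta:=\operatorname{proj}_{[0,1]}\Big(\frac{K^8s}{\rho}-\frac1K\Big),\qquad \hat y:=y-\theta d,\qquad \hat s:=(1-\theta)s+\theta\|u\|,\tag{3}$$
where $\theta:=1$ if $\rho=0$.

**Pricing step.** If $\hat s=0$, the round returns $(\bar y,\bar\lambda,\bar s):=(\hat y,\lambda,0)$. Otherwise it returns $\bar s:=K^{-15}\hat s$ and the solution of
$$\bar y=\hat y-K^3\hat s\,G^\top(\bar\lambda-\lambda),\qquad \bar\lambda=\operatorname{proj}_{[0,1]^N}\big(\lambda+(G\bar y-h)/\bar s\big).\tag{4}$$
This is again a system of the form (2).

**Output.** If $y^*$ and $\lambda^*$ result from the last round, set
$$F_\varepsilon(z,b):=y^*,\qquad \tilde z(z,b):=y^*+4\Gamma R\,G^\top\lambda^*.$$

The alignment step never inverts a small singular value. A full step removes the well-conditioned part of the residual and leaves $u$. If $u=0$, all undecided rows are now tight. Otherwise, the pricing step works at the scale of $u$ and moves too little to remove it. Some row then keeps a residual far above the new tolerance and is no longer undecided.

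### 4.3. Theoretical Guarantees

The analysis rests on two properties of a round. The first is that it reduces the bound on the number of undecided rows.

**Lemma 2 (Progress).** *If round $l$ receives a certificate with at most $l$ undecided rows, it returns one with at most $l-1$. Moreover,*
$$\|\bar y-y\|\le2K^8s,\qquad \bar s\le s/2,\qquad \|G^\top(\bar\lambda-\lambda)\|\le1/K.$$

The second is that it barely amplifies earlier perturbations. Let $h$ and the certificate depend on a parameter $t\in[0,1]$, and let dots denote derivatives in $t$. Call the path *regular* if $h,y,s$ are Lipschitz and, on $\{s>0\}$, $\lambda$ is locally Lipschitz with $s\|\dot\lambda\|$ essentially bounded. Put
$$Y:=\|\dot y\|,\qquad S:=|\dot s|+s\|\dot\lambda\|,\qquad H:=\|\dot h\|,\qquad \Psi:=Y+2K^8S,$$
with $S:=0$ where $s=0$. Hats and bars denote the same quantities after each step.

**Lemma 3 (Stability).** *If round $l$ receives a regular path of certificates, each with at most $l$ undecided rows, it returns a regular path. Almost everywhere,*
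$$\bar\Psi\le e^{17/K}\Psi+3K^9H.$$

Since $K$ is much larger than $N$, the contributions of the $N$ rounds essentially add up.

**Theorem 2 (Polynomial sensitivity).** *For every $A$ with entries zero or at least one, all weights, and every $\varepsilon\in(0,1]$, the following hold for all $z,z',b,b'\ge0$.*

*(a) Exactness. $F_\varepsilon(z,b)=P(\tilde z,b)$, where $\tilde z\ge z$ and $\|\tilde z-z\|_W\le\varepsilon R(z,b)$.*

*(b) No waste. $F_\varepsilon$ is a non-wasteful layer with $\|F_\varepsilon(z,b)-P(z,b)\|_W\le\varepsilon R(z,b)$. In particular, it leaves feasible targets unchanged.*

*(c) Sensitivity. With $K=100N^5\Delta^2/\varepsilon$,*
$$\|F_\varepsilon(z,b)-F_\varepsilon(z',b')\|_W\le(1+\varepsilon)\|z-z'\|_W+K^{10}\|b-b'\|.$$

*One evaluation uses at most $N+2$ strongly convex QPs and $N$ singular value decompositions.*

Being Lipschitz, $F_\varepsilon$ is differentiable almost everywhere, and (c) bounds both of its Jacobians. On $A_n$ with uniform weights and fixed $\varepsilon$, its resource sensitivity is $n^{O(1)}$. That of every non-wasteful fixed-preference layer is $2^{\Omega(n)}$.

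The layer may exceed a target slightly. To prevent this, append the rows $x\le z$, which leaves $P(z,b)$ unchanged. Part (b) continues to hold. The target then also enters the right-hand side, so its Lipschitz constant becomes polynomial.

The dependence on $\varepsilon$ is unavoidable even when $N$ and $\Delta$ are bounded.

**Proposition 1 (Price of accuracy).** *Let $0<\varepsilon\le1/9$, $w=(\frac12,\frac12)$, and*
$$A=\begin{bmatrix}1&1+9\varepsilon\\1+9\varepsilon&1\end{bmatrix}.$$
*Every layer with $\|F-P\|_W\le\varepsilon R$ everywhere has Lipschitz constant at least $1/(26\varepsilon)$ in $b$.*

## 5. Integer Production Decisions

The matrix $A_n$ describes $n$ end items assembled from components, each of which serves at most three items. The integer mapping of Helm et al. (2026) floors the projection and adds at most one unit per item. It therefore inherits the lower bound.

**Corollary 1 (One extra component).** *On $A_n$, for all weights, there are a target and an integer stock vector at which one more unit of one component changes some production quantity of the QP and integer mapping of Helm et al. (2026) by at least $2^k-1$.*

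The stock levels in this corollary are necessarily exponential as well.

To round our layer, start from $x=\lfloor F_\varepsilon(z,b)\rfloor$. For $i=1,\dots,n$ in turn, add units to $x_i$ as long as $x_i+\frac12\le z_i$ and $x+e_i$ is feasible. Call the result $\Phi(z,b)$, and let $D:=\max\{1,\max_j\sum_iA_{ji}\}$.

**Corollary 2 (Stable integer actions).** *Under the assumptions of Theorem 2, $\Phi(z,b)$ is integer and feasible, and the following hold.*

*(a) Completeness. For every $b$, each integer point of $\mathcal A(b)$ is selected on a set of targets of positive measure.*

*(b) No waste. For every $i$ with $\Phi_i+\frac12\le z_i$, the action $\Phi+e_i$ is infeasible.*

*(c) Accuracy and sensitivity. $\|\Phi-P\|_W\le\varepsilon R+D$, and*
$$\|\Phi(z,b)-\Phi(z',b')\|_W\le(1+\varepsilon)\|z-z'\|_W+K^{10}\|b-b'\|+2D.$$

## 6. Conclusion

The guarantee of Helm et al. (2026) for the target channel has no polynomial counterpart for the resource channel. This remains so under any fixed convex preference, as long as the layer is non-wasteful. A polynomial counterpart does exist once the target may be corrected slightly in response to the resource levels.

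For planners, a fixed ranking of allocations, full use of resources, and polynomial sensitivity cannot all be guaranteed, although any two can.

The results have three limits. The open set in Theorem 1 may be thin, so the theorem does not say how often training encounters large derivatives. Theorem 2 bounds one period and does not control products of Jacobians over a horizon. Its constant is also far too large to predict practical gains, and we have not tested the layer numerically. Finding the best exponent is open, as is whether the dependence on $m$ can be removed.

## Appendix: Proofs

### A. The Lower Bound

**Proof of Lemma 1.** Relabel the items so that $c_1\le\dots\le c_n$, and identify each row with its support. We choose rows and nonnegative multipliers in $k$ steps. After step $l$, their weighted sum is supported on items $1,\dots,3l+1$ and agrees with $c$ there, except for a deficit $v_l\in[0,c_{3l+1}]$ at one item $p_l$. Initially, $p_0=1$ and $v_0=c_1$.

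In step $l$, write $(i_1,i_2,i_3)=(3l-1,3l,3l+1)$ and $v=v_{l-1}$. Put
$$a_1:=c_{i_1}-v,\qquad a_3:=c_{i_3}-c_{i_2}+v.$$
Since $0\le v\le c_{i_1}\le c_{i_2}\le c_{i_3}$, both numbers lie in $[0,c_{i_3}]$. Add these rows:

| Row | Multiplier |
|---|---|
| $\{p_{l-1},i_1,i_2\}$ | $v$ |
| $\{i_2,i_3\}$ | $c_{i_2}-v$ |
| $\{i_1,i_3\}$ | $\min\{a_1,a_3\}$ |

The only remaining deficit is $v_l=|a_1-a_3|\le c_{3l+1}$. It is at $p_l=i_1$ if $a_1\ge a_3$, and at $p_l=i_3$ otherwise. After step $k$, add the row $\{p_k\}$ with multiplier $v_k$. The resulting $n\times n$ matrix $B$ satisfies $c=B^\top\nu$ with $\nu\ge0$.

Suppose the first $3k$ rows of $B$ annihilate $x$. The rows of step $l$ give
$$x_{i_3}=-x_{i_1},\qquad x_{i_2}=x_{i_1},\qquad x_{p_{l-1}}=-2x_{i_1}.$$
Thus $x_{p_l}$ determines these four coordinates, and $|x_{p_{l-1}}|=2|x_{p_l}|$. It follows that $x_{p_k}$ determines $x$ linearly, with $|x_1|=2^k|x_{p_k}|$. Hence $B$ is invertible and $|[B^{-1}]_{1n}|=2^k$. ∎

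**Proof of Theorem 1.** Let $\mathcal B$ be the finite family of invertible $n\times n$ matrices that consist of rows of $A_n$ and whose inverse has an entry of magnitude $2^k$. Let $O:=\prod_i(0,z_i)$.

For $x\in O$ and $B\in\mathcal B\cup\{I\}$, let $b(B,x)$ equal $Bx$ on the rows of $B$ and $4\|z\|_1$ on all other rows. Each column of $B$ contains a one, so every feasible action has coordinates at most $\|z\|_1$. The other rows are therefore never tight. Write $x_B:=F(z,b(B,x))$.

*Step 1: $x$ beats every smaller action.* For $B=I$, the feasible set is the box $[0,x]$. Every coordinate of $x_I$ is below its target, so non-wastefulness gives $x_I=x$. Thus $x\succ x'$ for all other $x'\in[0,x]$. By asymmetry, no point of $[0,x]$ is preferred to $x$.

*Step 2: $x_B=x$ for some $B\in\mathcal B$.* Suppose not. Since $x$ is feasible for each $b(B,x)$, we have $x_B\succ x$ for all $B\in\mathcal B$. Every point of $C:=\operatorname{conv}\{x_B:B\in\mathcal B\}$ is then preferred to $x$. By Step 1 and $C\subset\mathbb R^n_{\ge0}$, the compact convex set $C$ is disjoint from $x-\mathbb R^n_{\ge0}$.

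Strict separation yields a vector $c$ with
$$\langle c,x_B\rangle>\sup_{x'\le x}\langle c,x'\rangle\qquad\text{for all }B\in\mathcal B.$$
The supremum is finite, so $c\ge0$ and the supremum equals $\langle c,x\rangle$. Take $B$ and $\nu$ from Lemma 1. Then
$$\langle c,x_B\rangle=\langle\nu,Bx_B\rangle\le\langle\nu,Bx\rangle=\langle c,x\rangle,$$
a contradiction.

*Step 3: one basis serves an open set.* By continuity, the sets $\{x\in O:x_B=x\}$ are relatively closed. Finitely many of them cover $O$, so one contains a nonempty open set $O'$. Fix the corresponding $B$.

Consider all $b$ whose subvector $b_B$ lies in $BO'$ and whose other entries exceed $3\|z\|_1$. These form a nonempty open set. By asymmetry, $F(z,b)$ depends on $b$ only through $\mathcal A(b)$. Hence $F(z,b)=B^{-1}b_B$ on this set, which proves the claim. ∎

### B. The Target-Corrected Layer

We use the rescaled coordinates of Section 4.2 and the fact that $K\ge100N\Gamma$. The first lemma collects three elementary estimates. Part (c) is the usual nonexpansiveness of a resolvent.

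**Lemma 4.**

*(a) If $x\ge0$, $v\ge0$, and $Ax\le b+v\mathbf 1$, then $[x-v\mathbf 1]_+\in\mathcal A(b)$.*

*(b) Every $y\in\mathbb R^n$ satisfies $\operatorname{dist}(y,\mathcal A(b))\le\Gamma\|[Gy-h]_+\|_\infty$. Consequently, $|R(z,b)-R(z',b')|\le\|z-z'\|+\Gamma\|h-h'\|$.*

*(c) For fixed $\alpha,\beta,\mathcal D$, the differences between two instances of (2) satisfy*
$$\|\delta y\|^2+\alpha\beta\|\delta\mu\|^2\le\|\delta p\|^2+(\alpha/\beta)\|\delta q\|^2.$$

**Proof.** (a) If a row contains an item with $x_i\ge v$, its consumption falls by at least $v$. Otherwise its consumption falls to zero.

(b) Let $v:=N\Delta\|[Gy-h]_+\|_\infty$. Then $y\ge-v\mathbf 1$ and $Ay\le b+v\mathbf 1$, so
$$A[y]_+\le b+(1+n\Delta)v\mathbf 1\le b+N\Delta v\mathbf 1.$$
By (a), the point $[y-N\Delta v\mathbf 1]_+$ is feasible. It differs from $y$ by at most $N\Delta v$ in each coordinate, which gives the distance bound. Applying the bound to points of $\mathcal A(b')$, and symmetrically, gives the statement on $R$.

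(c) Firm nonexpansiveness of the projection gives $\beta\|\delta\mu\|^2\le\langle G\delta y+\delta q,\delta\mu\rangle$. Multiply by $\alpha$ and use $\alpha G^\top\delta\mu=\delta p-\delta y$ to obtain
$$\|\delta y\|^2+\alpha\beta\|\delta\mu\|^2\le\langle\delta y,\delta p\rangle+\alpha\langle\delta\mu,\delta q\rangle.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 2.** If $s=0$, the round changes nothing. Assume $s>0$, and write $\hat r$ and $\bar r$ for the residuals of $\hat y$ and $\bar y$.

*Step 1: alignment preserves the certificate.* Suppose $|U|=l$. The vector $G_Ud=\Pi r_U$ is orthogonal to $u$, and $K^{-5}\|d\|\le\|G_Ud\|\le\|d\|$. Hence
$$K^{-5}\rho\le\|r_U\|\le\rho.\tag{5}$$
The definition of $\theta$ gives $\theta\rho\le K^8s$, so
$$\|\hat y-y\|\le K^8s,\qquad \hat s\le2K^4s.\tag{6}$$
Rows outside $U$ have $|r_j|>K^9s$. Their residuals keep their signs, so they still satisfy (1). On $U$,
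$$\hat r_U=(1-\theta)r_U+\theta u=u+(1-\theta)\Pi r_U.\tag{7}$$
If $\lambda_j<1$, then $r_j\le s$, and so $\hat r_j\le(1-\theta)s+\theta\|u\|=\hat s$. Likewise, $\lambda_j>0$ implies $\hat r_j\ge-\hat s$. Thus $(\hat y,\lambda,\hat s)$ is a certificate. If $|U|<l$, this conclusion and (6) are trivial.

If $\hat s=0$, no row is undecided and the lemma follows. Assume $\hat s>0$.

*Step 2: pricing moves little.* The second equation in (4) shows that the output is a certificate. Let $\zeta:=\bar\lambda-\lambda$. The variational inequality of that projection, tested at $\lambda$, gives $\langle\bar r-\bar s\zeta,\zeta\rangle\ge0$. Substituting $\bar r=\hat r-K^3\hat sGG^\top\zeta$ yields
$$\hat s\big(K^3\|G^\top\zeta\|^2+K^{-15}\|\zeta\|^2\big)\le\langle\hat r,\zeta\rangle.$$
If $\zeta_j>0$, then $\lambda_j<1$ and $\hat r_j\le\hat s$. If $\zeta_j<0$, then $\lambda_j>0$ and $\hat r_j\ge-\hat s$. Since $|\zeta_j|\le1$, every term satisfies $\hat r_j\zeta_j\le\hat s$. Therefore
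$$K^3\|G^\top\zeta\|^2+K^{-15}\|\zeta\|^2\le N\le K.\tag{8}$$
In particular,
$$\|G^\top\zeta\|\le1/K,\qquad \|\bar y-\hat y\|\le K^2\hat s.\tag{9}$$
Together with (6) and $\bar s=K^{-15}\hat s$, this proves the three inequalities of the lemma.

*Step 3: at most $l-1$ rows remain undecided.* The new threshold is $K^9\bar s=K^{-6}\hat s$. A row outside $U$ has $|\bar r_j|>(K^9-2K^8)s\ge\hat s$, so it does not become undecided. This settles the case $|U|<l$. For $|U|=l$, we show that $\|\bar r_U\|\ge\hat s/4$.

If $\|u\|\ge\hat s/2$, then (7), (9), and $\|(I-\Pi)G_U\|\le K^{-5}$ give
$$\|\bar r_U\|\ge\|(I-\Pi)\bar r_U\|\ge\|u\|-K^{-3}\hat s\ge\hat s/4.$$

If $\|u\|<\hat s/2$, then $(1-\theta)s>\hat s/2$. In particular $\theta<1$, which implies $\rho>K^8s/2$. By (7) and (5),
$$\|\hat r_U\|\ge(1-\theta)\|r_U\|\ge(1-\theta)K^3s/2\ge K^3\hat s/4.$$
By (9), $\|\bar r_U\|\ge(K^3/4-K^2)\hat s\ge\hat s/4$.

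In both cases, some $j\in U$ has $|\bar r_j|\ge\hat s/(4\sqrt N)>K^{-6}\hat s$. This row is no longer undecided. ∎

**Proof of Lemma 3.** All derivative statements hold almost everywhere. We use the standard fact that a locally Lipschitz function has zero derivative almost everywhere on each level set.

*Step 1: the set $U$ can be treated as fixed.* On $\{s>0\}$, apply the formulas of the alignment step to every set $U$ of $l$ rows, and call the results $d_U,u_U,\rho_U,\theta_U$. If $\theta_U>0$, then $\rho_U<K^9s$. By (5), all rows of $U$ are then undecided, so $U$ is the set of undecided rows. It follows that
$$\hat y=y-\sum_U\theta_Ud_U,\qquad \hat s=s+\sum_U\theta_U(\|u_U\|-s),$$
with at most one $\theta_U$ nonzero at any $t$. Each term is locally Lipschitz on $\{s>0\}$ and has zero derivative where its $\theta_U$ vanishes. It therefore suffices to differentiate (3) for one fixed $U$.

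*Step 2: the alignment step where $s>0$.* The matrix $V:=G_U^\dagger\Pi G_U$ is an orthogonal projector with $Vd=d$. We have
$$\dot d=V\dot y+e,\qquad \|e\|\le K^5H,\qquad \|\dot u\|\le K^{-5}Y+H.$$
First suppose $0<\theta<1$. Put $g:=d/\rho$ and $\chi:=K^8s/\rho=\theta+1/K\le2$. Then $\|g\|\le1$ and
$$\rho\dot\theta=K^8\dot s-\chi\dot\rho,\qquad \dot\rho=\langle g,\dot d\rangle+e',\qquad |e'|\le K^4\|\dot u\|\le Y/K+K^4H.$$
In particular, $|\dot\rho|\le2Y+2K^5H$. Differentiating $\hat y=y-\theta d$ gives
$$\dot{\hat y}=(I-\theta V+\chi gg^\top)\dot y+(\chi gg^\top-\theta I)e+\chi e'g-K^8\dot s\,g.$$
The first matrix is symmetric. It is the identity on $\ker V$, and its eigenvalues on the range of $V$ lie in $[1-\theta,\,1+1/K]$. The second matrix has norm at most one. Hence
$$\hat Y\le(1+3/K)Y+K^8S+2K^5H.\tag{10}$$

Next, both $\|u\|$ and $s$ lie in $[0,K^{-4}\rho]$. Differentiating $\hat s$ therefore gives
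$$|\dot{\hat s}|\le|\dot s|+\|\dot u\|+K^{-4}\rho|\dot\theta|\le2K^4|\dot s|+5K^{-4}Y+5KH.$$
The prices are unchanged and $\hat s\le2K^4s$, so
$$\hat S\le2K^4S+5K^{-4}Y+5KH.\tag{11}$$
Where $\theta\in\{0,1\}$, we have $\dot\theta=0$. Then $\dot{\hat y}=(I-\theta V)\dot y-\theta e$ and $|\dot{\hat s}|\le|\dot s|+\|\dot u\|$, so (10) and (11) hold there too.

*Step 3: the pricing step where $\hat s>0$.* System (4) is (2) with $\mathcal D=[0,1]^N$ and
$$\alpha=K^3\hat s,\qquad \beta=K^{-15}\hat s,\qquad p=\hat y+\alpha G^\top\lambda,\qquad q=\beta\lambda-h.$$
Take a second, primed input with $\hat s'>0$. Its solution also solves (2) with the *unprimed* $\alpha,\beta$ and the data
$$p'=\hat y'+\alpha G^\top\lambda'-(\alpha'-\alpha)G^\top\zeta',\qquad q'=\beta\lambda'-h'-(\beta'-\beta)\zeta'.$$
Indeed, $\bar y'=p'-\alpha G^\top\bar\lambda'$, and $G\bar y'+q'-\beta\bar\lambda'=\bar r'-\beta'\zeta'$ lies in the normal cone of $\mathcal D$ at $\bar\lambda'$.

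Now $\sqrt{\alpha\beta}=K^{-6}\hat s$ and $\sqrt{\alpha/\beta}=K^9$. Moreover,
$$(\delta p,K^9\delta q)=(\delta\hat y,-K^9\delta h)+\hat s\,(K^3G^\top\delta\lambda,K^{-6}\delta\lambda)-\delta\hat s\,(K^3G^\top\zeta',K^{-6}\zeta').$$
By (8), the vector multiplying $\delta\hat s$ has norm at most $K^2$. Lemma 4(c) thus shows that $\bar y$ and $\bar\lambda$ are locally Lipschitz, with
$$\max\{\bar Y,\ K^{-6}\hat s\|\dot{\bar\lambda}\|\}\le E:=\hat Y+2K^3\hat S+K^9H.$$
Since $\bar s=K^{-15}\hat s$, we obtain
$$\bar Y\le E,\qquad \bar S\le2K^{-9}E.\tag{12}$$

*Step 4: zero tolerances.* By (6), the functions $\hat y-y$ and $\hat s$ are bounded by a constant times $s$. They are therefore continuous on $[0,1]$ and vanish on $\{s=0\}$. Their derivatives are bounded on $\{s>0\}$, so they are Lipschitz on $[0,1]$, with zero derivative on $\{s=0\}$. By (9), the same argument applies to $\bar y-\hat y$ with $\hat s$ in place of $s$. Thus the output path is regular, and (10)–(12) hold almost everywhere on $[0,1]$.

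*Step 5: combining the estimates.* By (10) and (11),
$$E\le(1+13/K)Y+(K^8+4K^7)S+2K^9H\le(1+13/K)\Psi+2K^9H.$$
By (12), $\bar\Psi\le(1+4/K)E\le e^{17/K}\Psi+3K^9H$. ∎

**Proof of Theorem 2, part (a) (exactness).** If $R=0$, then $y_0=z$, $\mu=0$, and $s_0=0$. This is a certificate, and $y^*=\tilde z=z$.

Let $R>0$. The initialization has $\mu=K^{18}[Gy_0-h]_+$, so every $x\in\mathcal A(b)$ satisfies
$$K^{-18}\|\mu\|^2=\langle\mu,Gy_0-h\rangle\le\langle G^\top\mu,y_0-x\rangle.$$
Take $x=P(z,b)$ and use $y_0=z^\circ-G^\top\mu$. This gives $\|G^\top\mu\|\le\|z^\circ-x\|\le2R$. Next take $x=P(y_0,b)$. By Lemma 4(b), $\|y_0-x\|\le\Gamma K^{-18}\|\mu\|$, and so $\|\mu\|\le2\Gamma R$. Therefore
$$\|\lambda_0\|\le\tfrac12,\qquad \|G^\top\lambda_0\|\le\frac1{2\Gamma}.$$
Every residual is at most $K^{-18}\|\mu\|\le s_0$, and a price is positive only where the residual is positive. Hence $(y_0,\lambda_0,s_0)$ is a certificate. It has at most $N$ undecided rows.

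Applying Lemma 2 to all rounds leaves no undecided row and gives
$$\|y^*-y_0\|\le4K^8s_0,\qquad \|G^\top(\lambda^*-\lambda_0)\|\le N/K.\tag{13}$$
In particular, $\|G^\top\lambda^*\|<1/\Gamma$.

Write $r^*=Gy^*-h$. Condition (1) holds with tolerance zero. With $x=P(y^*,b)$, Lemma 4(b) then gives
$$\|[r^*]_+\|_1=\langle\lambda^*,r^*\rangle\le\langle G^\top\lambda^*,y^*-x\rangle\le\Gamma\|G^\top\lambda^*\|\,\|[r^*]_+\|_\infty.$$
This forces $[r^*]_+=0$. So $y^*$ is feasible and $\lambda^*$ is supported on tight rows. Together with the definition of $\tilde z$, these are the optimality conditions for $y^*=P(\tilde z,b)$.

Finally, $z^\circ=y_0+4\Gamma RG^\top\lambda_0$. By (13),
$$\|\tilde z-z^\circ\|\le16\Gamma K^{-10}R+4\Gamma RN/K\le5\Gamma RN/K=\gamma R.$$
Since $z^\circ=z+\gamma R\mathbf 1$, we obtain $\tilde z\ge z$ and $\|\tilde z-z\|\le\gamma(\sqrt n+1)R\le\varepsilon R$. ∎

**Proof of Theorem 2, part (b) (no waste).** Suppose $y^*_i<z_i\le\tilde z_i$ and no tight resource row contains $i$. A small increase of $y_i^*$ is then feasible and reduces the distance to $\tilde z$, contradicting (a). The distance bound follows from (a) and nonexpansiveness of $P(\cdot,b)$. ∎

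**Proof of Theorem 2, part (c) (sensitivity).** Move linearly from $(z,b)$ to $(z',b')$. Let $Z:=\|z-z'\|$ and note that $H=\|h-h'\|\le\|b-b'\|$. Put
$$E_0:=(1+\varepsilon/20)Z+2K^9H.$$
By Lemma 4(b), $|\dot R|\le Z+\Gamma H\le E_0$. Since $\gamma\sqrt n\le\varepsilon/20$, Lemma 4(c) gives
$$\max\{\|\dot y_0\|,\ K^{-9}\|\dot\mu\|\}\le\|\dot z^\circ\|+K^9H\le E_0.$$
From $s_0\lambda_0=K^{-18}\mu$ and $\|\lambda_0\|\le1$, we get
$$S_0\le K^{-18}\|\dot\mu\|+2|\dot s_0|\le(K^{-9}+8\Gamma K^{-18})E_0\le2K^{-9}E_0.$$
The initial path is thus regular, with $\Psi_0\le(1+4/K)E_0$.

By Lemma 2, we may apply Lemma 3 to each of the $N$ rounds. This yields
$$\|\dot y^*\|\le e^{(17N+4)/K}\big[(1+\varepsilon/20)Z+(3N+2)K^9H\big].$$
We have $(17N+4)/K\le\varepsilon/4$, $e^{\varepsilon/4}(1+\varepsilon/20)\le1+\varepsilon$, and $e^{1/4}(3N+2)\le K$. Hence $\|\dot y^*\|\le(1+\varepsilon)Z+K^{10}H$. Integrating over $[0,1]$ proves (c).

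An evaluation solves one QP for $R$ and one for the initialization. Each round uses at most one QP and one decomposition. ∎

### C. Accuracy and Integer Actions

We return to the original coordinates.

**Proof of Proposition 1.** Let $t=3\varepsilon\le1/3$, $z=(2,2)$, $x^\pm=(1\pm t,1\mp t)$, and $b^\pm=Ax^\pm$. Since $(1+t)/(1-t)\le1+3t=1+9\varepsilon$, the vectors $z-x^\pm$ lie in the cone generated by the rows of $A$. Thus $P(z,b^\pm)=x^\pm$ and $R(z,b^\pm)=\sqrt{1+t^2}\le3/2$. It follows that
$$\|F(z,b^+)-F(z,b^-)\|_W\ge2t-3\varepsilon=t,$$
whereas $\|b^+-b^-\|=18\sqrt2\,\varepsilon t<26\varepsilon t$. ∎

**Proof of Corollary 1.** The projection is non-wasteful and has a fixed preference. It is continuous in $b$, because the feasible set varies continuously by Lemma 4(b) and the minimizer is unique. Theorem 1 therefore gives a ball of resource levels on which $P(z,\cdot)$ is affine with $|\partial P_i/\partial b_j|=2^k$.

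Since $P(az,ab)=aP(z,b)$ for $a>0$, we may scale the target and the ball until the ball contains integer vectors $b$ and $b+e_j$. Between them, $\lfloor P_i\rfloor$ changes by exactly $2^k$. Adding zero or one unit to each floor leaves a change of at least $2^k-1$. ∎

**Proof of Corollary 2.** The floor is feasible because $A\ge0$, and each added unit preserves feasibility.

(a) Let $q\in\mathcal A(b)$ be integer. Then $F_\varepsilon(q,b)=q$. By continuity, all $z\ge0$ close enough to $q$ satisfy $\|z-q\|_\infty<\frac12$ and $\lfloor F_\varepsilon(z,b)\rfloor\le q$. For such $z$, the test $x_i+\frac12\le z_i$ holds exactly when $x_i<q_i$. Every nonnegative vector below $q$ is feasible, so the procedure ends at $q$. These targets have positive measure.

(b) If $\Phi_i+\frac12\le z_i$, the procedure left item $i$ because one more unit was infeasible. Later additions cannot make that unit feasible.

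(c) We show that $\|\Phi-F_\varepsilon\|_\infty\le D$. Flooring removes less than one unit. If $[F_\varepsilon]_i\ge z_i$, at most one unit is added to item $i$. Otherwise, by Theorem 2(b), item $i$ belongs to a row that is tight at $F_\varepsilon$. After flooring, this row has slack at most $D$, so at most $D$ units are added. The weights sum to one, so $\|\Phi-F_\varepsilon\|_W\le D$. Both bounds now follow from Theorem 2. ∎
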